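\documentclass[final,5p,times,twocolumn]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{definition}{\textbf{Definition}}
\newenvironment{proof}{{{\bf Proof:}}}{\hfill $\square$\par}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Ker}{\operatorname{Ker}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of Willems' Fundamental Lemma for Regular Descriptor Systems without Controllability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Although Willems' fundamental lemma is a statement about superposing trajectories, its usual proofs work with annihilators of Hankel matrices or with structured coefficient matrices. This paper gives a short proof by superposition of the version stated by Zhang et al.\ for regular discrete-time descriptor systems that need not be controllable or observable. The assumptions are theirs: the data are exact, and the input is persistently exciting of order $L+\delta+s-1$, where $L$ is the horizon, $s$ is the nilpotency index, and $\delta$ bounds the degree of the minimal polynomial of the slow subsystem. One subtraction shows that a trajectory whose first $\delta$ windows lie in the span of the measured windows never leaves that span. From this we obtain i) their characterization of the input-output trajectories parameterized by the data, in full, and ii) the exact image of the input-state data matrix. The second result corrects their product formula for this image, which holds if and only if the input does not enter the fast subsystem.
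\end{abstract}

\end{frontmatter}

\section{Introduction}
Willems' fundamental lemma \cite{willems} says that one sufficiently excited trajectory of a controllable linear time-invariant (LTI) system spans all trajectories of a given length. A Hankel matrix of measurements can therefore take the place of a model, as it does in data-enabled predictive control (DeePC) \cite{deepc}. Plants such as power and water networks, however, are subject to algebraic constraints and may have modes that the input cannot reach. They call for a version of the lemma for descriptor systems \cite{dai} that does not assume controllability.

Several proofs are available for controllable LTI systems. The original one \cite{willems} is behavioral. Van Waarde et al.\ \cite{waarde} gave a state-space proof based on the left kernel of the input-state data matrix. Berberich et al.\ \cite{berberich} obtained a quantitative proof from a filtering identity of Green and Moore \cite{green}, and Markovsky et al.\ \cite{markovsky} gave a constructive proof for a single input. Yu et al.\ \cite{yu} carried the left-kernel argument over to uncontrollable systems, and replaced the state dimension in the excitation order by the degree of the minimal polynomial. Schmitz et al.\ \cite{schmitz} treated R-controllable descriptor systems by applying \cite{waarde} to the slow subsystem. Zhang et al.\ \cite[Theorem~5]{zhang} then combined the last two extensions. However, the proofs in \cite{yu,zhang} involve considerable bookkeeping: they construct a family of annihilators of a deeper Hankel matrix and solve two block-triangular systems by back substitution.

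In this paper, we prove the theorem of Zhang et al.\ without these steps and without invoking any version of the fundamental lemma. Persistent excitation lets us reproduce an initial stretch of any input by a combination of shifted data. Subtracting that combination leaves a free response, and a free response that stays in a subspace for $\delta$ steps stays there forever, if $\delta$ is at least the degree of the minimal polynomial. Hence a trajectory that starts from rest cannot leave the span of the data, and the theorem follows. The reduction to the slow subsystem is taken from \cite{schmitz}, and the use of the minimal polynomial from \cite{yu}. Our contribution is the invariance argument, which we have not seen used to prove the lemma.

One part of the statement needs a correction. Theorem~5 of \cite{zhang} consists of a product formula for the image of the input-state data matrix and a characterization of the parameterizable input-output trajectories. We prove the characterization as stated, for regular systems and with the same excitation order. The product formula is false whenever the input enters the fast subsystem. We determine the true image in all cases, and it agrees with the product formula in the remaining case.

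Notation: We write $\mathbb{N}=\{1,2,\dots\}$ and $\mathbb{N}_0=\mathbb{N}\cup\{0\}$. The symbols $\im$ and $\Ker$ stand for image and kernel, and $(a,b)$ is the column vector obtained by stacking $a$ on $b$. For a signal $f$, put $f_{[i,j]}=(f(i),\dots,f(j))$ and
$$
H_d(f_{[0,T-1]})=\begin{bmatrix} f_{[0,d-1]} & f_{[1,d]} & \cdots & f_{[T-d,T-1]}\end{bmatrix}.
$$
We call $f_{[0,T-1]}$ persistently exciting of order $d$ when $T\ge d$ and this matrix has full row rank.

\section{Preliminaries}
The system under study is
\begin{subequations}\label{sys}
\begin{align}
Ex(k+1)&=Ax(k)+Bu(k),\\
y(k)&=Cx(k)+Du(k),
\end{align}
\end{subequations}
with $x(k)\in\mathbb{R}^n$, $u(k)\in\mathbb{R}^m$, $y(k)\in\mathbb{R}^p$ and $E,A\in\mathbb{R}^{n\times n}$. It is assumed to be regular, meaning that the polynomial $\det(\lambda E-A)$ is not zero. By the quasi-Weierstra{\ss} form \cite{dai,berger}, there are invertible real matrices $S,P$ with $SEP=\operatorname{diag}(I_q,N)$ and $SAP=\operatorname{diag}(A_1,I_r)$, where $N$ is nilpotent. Let $s\in\mathbb{N}$ be its nilpotency index, with $s=1$ if $r=0$. Partition $SB$ into $B_1,B_2$ and $CP$ into $C_1,C_2$ accordingly. In the coordinates $z=(z_1,z_2)=P^{-1}x$, the system reads
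\begin{subequations}\label{qw}
\begin{align}
z_1(k+1)&=A_1z_1(k)+B_1u(k),\label{qwa}\\
Nz_2(k+1)&=z_2(k)+B_2u(k),\label{qwb}\\
y(k)&=C_1z_1(k)+C_2z_2(k)+Du(k).\label{qwc}
\end{align}
\end{subequations}
We refer to $z_1$ as the slow state and to $z_2$ as the fast state.

A \emph{trajectory} is a solution $(u,z,y)$ of \eqref{qw} on $\mathbb{N}_0$. As in \cite{schmitz} and \cite[Section~3]{zhang}, a finite trajectory is the restriction of such a solution to an interval. Linear combinations and forward shifts of trajectories are trajectories. Iterating \eqref{qwa} and \eqref{qwb} shows that each input and each $z_1(0)\in\mathbb{R}^q$ determine exactly one trajectory, whose state is
\begin{align}
z_1(k)&=A_1^kz_1(0)+\sum_{j=0}^{k-1}A_1^{k-1-j}B_1u(j),\label{slow}\\
z_2(k)&=-\sum_{j=0}^{s-1}N^jB_2u(k+j).\label{fast}
\end{align}

Throughout, we fix a horizon $L\in\mathbb{N}$ and put
$$
\ell=L+s-1.
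$$
We also fix $\delta\in\mathbb{N}$ with $\delta\ge\delta_{\min}$, the degree of the minimal polynomial of $A_1$. Division by that polynomial gives
\begin{equation}\label{minpoly}
A_1^k\in\spn\{I,A_1,\dots,A_1^{\delta-1}\}\quad\text{for all }k\in\mathbb{N}_0.
\end{equation}

\section{Data-driven Invariance Property}
From now on, $(u,z,y)$ denotes the measured trajectory. Its \emph{window} at time $k$ is
$$
w(k)=\big(z_1(k),\,u_{[k,k+\ell-1]}\big)\in\mathbb{R}^q\times\mathbb{R}^{m\ell}.
$$
The windows $\bar w(k)$ of any other trajectory $(\bar u,\bar z,\bar y)$ are defined in the same way. The windows contained in a record of length $T$ span the subspace
$$
\mathcal{V}=\spn\{w(0),\dots,w(T-\ell)\}.
$$

\begin{lemma}\label{lem}
Let system \eqref{sys} be regular and let $u_{[0,T-1]}$ be persistently exciting of order $\ell+\delta$. If the windows $\bar w(0),\dots,\bar w(\delta-1)$ of a trajectory lie in $\mathcal{V}$, then all its windows lie in $\mathcal{V}$.
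\end{lemma}
\begin{proof}
It suffices to show $\bar w(\delta)\in\mathcal{V}$, since we can then shift the trajectory by one step and repeat. By persistent excitation, there are scalars $c_i$ with
$$
\bar u_{[0,\ell+\delta-1]}=\sum_{i=0}^{T-\ell-\delta}c_i\,u_{[i,i+\ell+\delta-1]}.
$$
Subtract the same combination of shifts of $(u,z,y)$ from $(\bar u,\bar z,\bar y)$. The difference is a trajectory whose input vanishes on $[0,\ell+\delta-1]$. If $e$ is its initial slow state, then
\begin{equation}\label{key}
\bar w(k)-\sum_{i=0}^{T-\ell-\delta}c_i\,w(i+k)=(A_1^ke,\,0),\quad 0\le k\le\delta.
\end{equation}
The sum lies in $\mathcal{V}$ because $i+k\le T-\ell$. Hence $(A_1^ke,0)\in\mathcal{V}$ for $k<\delta$ by hypothesis, and then for $k=\delta$ by \eqref{minpoly}. Now \eqref{key} with $k=\delta$ gives $\bar w(\delta)\in\mathcal{V}$.
\end{proof}

\section{Willems' fundamental lemma for uncontrollable descriptor systems}
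This section derives the fundamental lemma by applying Lemma~\ref{lem} to trajectories that start from rest. With $z_{10}=z_1(0)$, the subspaces in the statement are
\begin{align*}
\mathcal{R}&=\sum_{k\ge0}\im(A_1^kB_1), &
\mathcal{O}&=\bigcap_{k\ge0}\Ker(C_1A_1^k),\\
\mathcal{N}&=\sum_{k=0}^{s-1}\im(N^kB_2), &
\mathcal{K}[z_{10}]&=\spn\{A_1^kz_{10}:k\ge0\}.
\end{align*}
By the Cayley--Hamilton theorem, the powers $A_1^k$ with $k<q$ suffice, so these are the subspaces used in \cite{zhang}. We also put
$$
F=-\begin{bmatrix}B_2&NB_2&\cdots&N^{\ell-1}B_2\end{bmatrix}.
$$
Since $\ell\ge s$ and $N^s=0$, we have $\im F=\mathcal{N}$, and \eqref{fast} becomes
\begin{equation}\label{F}
z_2(k)=Fu_{[k,k+\ell-1]}.
\end{equation}

\begin{definition}[\cite{yu,zhang}]
A pair $(\bar u_{[0,L-1]},\bar y_{[0,L-1]})$ is called parameterizable by $(u_{[0,T-s]},y_{[0,T-s]})$ if it lies in the image of
\begin{equation}\label{io}
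\begin{bmatrix}H_L(u_{[0,T-s]})\\ H_L(y_{[0,T-s]})\end{bmatrix}.
\end{equation}
\end{definition}

\begin{theorem}\label{thm}
Let system \eqref{sys} be regular, and let $(u,z,y)$ be a trajectory such that $u_{[0,T-1]}$ is persistently exciting of order $L+\delta+s-1$, where $\delta\ge\delta_{\min}$. Then the following hold.

(i) The data matrix of the slow state and the input satisfies
\begin{equation}\label{imslow}
\im\begin{bmatrix}H_1(z_{1[0,T-\ell]})\\ H_\ell(u_{[0,T-1]})\end{bmatrix}
=(\mathcal{R}+\mathcal{K}[z_{10}])\times\mathbb{R}^{m\ell}.
\end{equation}

(ii) The data matrix of the full state and the input satisfies
\begin{equation}\label{imfull}
\begin{split}
&\im\begin{bmatrix}H_1(z_{[0,T-\ell]})\\ H_\ell(u_{[0,T-1]})\end{bmatrix}\\
&\quad=\big\{(a,Fv,v): a\in\mathcal{R}+\mathcal{K}[z_{10}],\ v\in\mathbb{R}^{m\ell}\big\}.
\end{split}
\end{equation}
This space equals $(\mathcal{R}+\mathcal{K}[z_{10}])\times\mathcal{N}\times\mathbb{R}^{m\ell}$ if and only if $B_2=0$.

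(iii) A pair $(\bar u_{[0,L-1]},\bar y_{[0,L-1]})$ is parameterizable by $(u_{[0,T-s]},y_{[0,T-s]})$ if and only if it is the input-output part of a finite trajectory $(\bar u_{[0,L-1]},\bar z_{[0,L-1]},\bar y_{[0,L-1]})$ with
\begin{equation}\label{init}
\bar z(0)\in(\mathcal{R}+\mathcal{O}+\mathcal{K}[z_{10}])\times\mathcal{N}.
\end{equation}
\end{theorem}
\begin{proof}
(i) The left side of \eqref{imslow} is $\mathcal{V}$. Let $a\in\mathcal{R}$ and $v\in\mathbb{R}^{m\ell}$. Starting from slow state $0$, apply $\ell+\delta-1$ zero inputs, then $q$ inputs that steer the slow state to $a$ (they exist by \eqref{slow}), then the $\ell$ inputs listed in $v$, and zeros afterwards. The first $\delta$ windows of this trajectory are zero, and a later one is $(a,v)$. Lemma~\ref{lem} therefore gives
$$
\mathcal{R}\times\mathbb{R}^{m\ell}\subseteq\mathcal{V}.
$$
By \eqref{slow}, each generator $w(k)$ of $\mathcal{V}$ differs from $(A_1^kz_{10},0)$ by an element of $\mathcal{R}\times\mathbb{R}^{m\ell}$. Consequently,
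$$
\mathcal{V}=\big(\mathcal{R}+\spn\{A_1^kz_{10}:0\le k\le T-\ell\}\big)\times\mathbb{R}^{m\ell}.
$$
The span is $\mathcal{K}[z_{10}]$ by \eqref{minpoly}, because $T-\ell\ge\delta$.

(ii) By \eqref{F}, the linear map $(a,v)\mapsto(a,Fv,v)$ takes the columns of the matrix in \eqref{imslow} to those of the matrix in \eqref{imfull}. Thus (i) gives \eqref{imfull}. The map is injective and $\im F=\mathcal{N}$, so \eqref{imfull} is a subspace of the stated product, of codimension $\dim\mathcal{N}$. This codimension is zero exactly when $B_2=0$.

(iii) By \eqref{qwc}, \eqref{slow} and \eqref{fast}, the first $L$ inputs and outputs of a trajectory are a linear function $\Phi$ of its window at time $0$. Applying this to shifts of the measured trajectory gives
\begin{equation}\label{phi}
(u_{[k,k+L-1]},y_{[k,k+L-1]})=\Phi w(k),\quad k\in\mathbb{N}_0.
\end{equation}
The columns of \eqref{io} are these vectors for $0\le k\le T-\ell$, so the parameterizable pairs form the space $\Phi\mathcal{V}$. For $a\in\mathcal{O}$ we have $\Phi(a,0)=0$, since the corresponding outputs are $C_1A_1^ka=0$. Hence, by (i),
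$$
\Phi\mathcal{V}=\Phi\big((\mathcal{R}+\mathcal{O}+\mathcal{K}[z_{10}])\times\mathbb{R}^{m\ell}\big).
$$
As the input and the initial slow state can be chosen freely, the right side consists of the pairs $(\bar u_{[0,L-1]},\bar y_{[0,L-1]})$ of all trajectories with $\bar z_1(0)\in\mathcal{R}+\mathcal{O}+\mathcal{K}[z_{10}]$. This is condition \eqref{init}, because $\bar z_2(0)\in\mathcal{N}$ holds for every trajectory by \eqref{fast}.
\end{proof}

\begin{remark}
Part (iii) is the second assertion of \cite[Theorem~5]{zhang}. The first assertion, equation (25) there, equates the left side of \eqref{imfull} with the product in (ii) for every $B_2$. It fails for $B_2\ne0$ because, by \eqref{F}, the fast-state rows are combinations of the input rows; the appendix gives an example. The product structure does hold for the state rows alone, since projecting \eqref{imfull} yields
$$
\im H_1(z_{[0,T-\ell]})=(\mathcal{R}+\mathcal{K}[z_{10}])\times\mathcal{N}.
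$$
\end{remark}

\begin{remark}
Part (i) is the image formula of \cite[Theorem~1]{yu} for the slow subsystem, and it contains the difficulty of the theorem. The proof in \cite{yu}, which follows \cite{waarde} and is adapted in \cite{zhang}, turns a left-kernel vector into $\delta+1$ annihilators of a deeper data matrix and combines them to cancel the state. It then runs one back substitution for the input blocks and a second for the Markov parameters, before treating the initial state. The proof in \cite{berberich} expresses the filtered data through a structured matrix built from the Markov parameters and an annihilating polynomial, and uses controllability to show that this matrix has full row rank. It also yields singular value bounds, which ours does not. We share with these proofs, and with \cite{green}, the use of a polynomial that annihilates the state matrix. Here the input is cancelled first, in \eqref{key}. The polynomial then acts only on a free response, so no Markov parameters have to be eliminated.
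\end{remark}

\begin{remark}
The same proof covers several records, each of length at least $\ell+\delta$, whose input Hankel matrices of depth $\ell+\delta$ have full row rank when placed side by side. Let $\mathcal{V}$ be spanned by the windows of all records, let the sum in \eqref{key} run over the shifts of all records, and replace $\mathcal{K}[z_{10}]$ by the sum of the corresponding subspaces. For $E=I$ this gives \cite[Theorem~1]{yu}. If the system is R-controllable, i.e., $\mathcal{R}=\mathbb{R}^q$, then every trajectory satisfies \eqref{init}. One then recovers \cite[Lemma~5]{schmitz} and, for $E=I$, the classical lemma in the form \cite[Theorem~1]{waarde}.
\end{remark}

\section{Application to online DeePC}
Online DeePC \cite{yu,zhang} predicts the future of a running trajectory from its own initial record. It is justified by \cite[Corollary~1]{zhang}, which is deduced there from the full theorem. In the present approach, this result needs only Lemma~\ref{lem} and the map $\Phi$.

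\begin{corollary}
Under the assumptions of Theorem~\ref{thm}, every segment $(u_{[t,t+L-1]},y_{[t,t+L-1]})$, $t\in\mathbb{N}_0$, is parameterizable by $(u_{[0,T-s]},y_{[0,T-s]})$, whatever inputs are applied from time $T$ on. Conversely, every parameterizable pair is a finite input-output trajectory of system \eqref{sys}.
\end{corollary}
\begin{proof}
The windows $w(0),\dots,w(\delta-1)$ are among the generators of $\mathcal{V}$. Lemma~\ref{lem} gives $w(t)\in\mathcal{V}$ for all $t$, and by \eqref{phi} the segment lies in $\Phi\mathcal{V}$, the image of \eqref{io}. The converse holds because linear combinations of shifts of $(u,z,y)$ are trajectories.
\end{proof}

\section{Conclusion}
This paper proves the fundamental lemma for regular discrete-time descriptor systems from exact data that are persistently exciting of order $L+\delta+s-1$, with no controllability or observability assumption. The proof has two steps: i) subtracting a combination of the data with the same input shows that $\delta$ consecutive windows in the data span keep all later windows in it, and ii) trajectories that start from rest then identify this span. The result is the trajectory parameterization of Zhang et al.\ in full, together with the corrected image of their input-state data matrix.

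\section*{Appendix: Counterexample to the product formula}
Take $E=\operatorname{diag}(1,0)$, $A=\operatorname{diag}(0,1)$ and $B=\begin{bmatrix}1&1\end{bmatrix}^\top$, so that $z_1(k+1)=u(k)$, $z_2(k)=-u(k)$ and $q=r=s=\delta_{\min}=1$. Let $L=\delta=1$, $T=3$, $z_{10}=0$ and $u_{[0,2]}=(0,1,0)$. This input is persistently exciting of the required order $2$. Since $\mathcal{R}=\mathcal{N}=\mathbb{R}$, the product in \cite[Eq.~(25)]{zhang} is $\mathbb{R}^3$. However,
$$
\begin{bmatrix}H_1(z_{[0,2]})\\ H_1(u_{[0,2]})\end{bmatrix}
=\begin{bmatrix}0&0&1\\ 0&-1&0\\ 0&1&0\end{bmatrix}
$$
has rank $2$. A longer record does not help, as the last two rows always sum to zero. The gap in the appendix of \cite{zhang} is the step at which the combined annihilator is taken to annihilate the input Hankel matrix alone, although its fast-state component need not vanish.

\end{document}
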